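\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent$\bullet$ {\it Proof of #1.}}
\newcommand{\epf}{\hfill$\square$}

\begin{document}

\title{Exact Asymptotic Error Rates for Hawkes Process Classification\\ and Their Breakdown under Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hawkes processes are standard models for history dependent event data and are increasingly used to classify such data. But existing asymptotics for the Bayes error of point process classification cover Poisson and renewal classes. In this paper we treat any finite family of stable multivariate Hawkes classes, linear or nonlinear, observed for a time $T$. Whenever the memory has a bounded, decreasing, integrable envelope, we show that the error exponent $\gamma^*$ exists, is positive, and equals the smallest pairwise Chernoff rate. If the memory is $O(t^{-p})$ with $p>2$, the error has exact order $T^{-1/2}e^{-\gamma^*T}$, and we find the constant in the non-lattice case. The threshold $p=2$ is sharp. Moreover, for each $1<p<2$ we exhibit a phase transition: the Chernoff function has a corner at its maximum, and even the best Chernoff bound exceeds the error by a factor of at least $\exp(cT^{2-p})$.
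\end{abstract}

\section{\bf Introduction}

Self-exciting point processes \cite{Hawkes,BM} are in routine use in seismology \cite{Ogata}, neuroscience \cite{Truccolo} and finance \cite{Bacry}, often with power law kernels. They are also used for classification. Lukasik et al.\ \cite{Lukasik} applied them to social media data, and Denis et al.\ \cite{Denis} bounded the excess risk of a trained Hawkes classifier over the Bayes rule. The error probability $P_e(T)$ of the Bayes rule itself is the benchmark for all such methods, since it determines how long one has to observe.

Rong and Solo \cite{RS} bounded $P_e(T)$ by pairwise Bhattacharyya and Kullback-Leibler affinities. For renewal classes they found the asymptotics of both bounds, whose exponents differ. They later treated the Bhattacharyya bound for heavy-tailed renewal classes \cite{RS2}. The Hawkes case was left open in \cite{RS}. The renewal analysis rests on a factorization of the likelihood at each event, and a Hawkes likelihood has no such factorization.

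For independent and identically distributed (iid) data the exponent is the smallest pairwise Chernoff information \cite{Chernoff,LJ} and the prefactor is known \cite{BR,ET}. There is a similar formula for finite Markov chains \cite{Nagaev}. General results for dependent data assume that a R\'enyi divergence rate exists \cite{Vajda}, or that the laws factorize up to constants \cite{HMO}. For Hawkes processes there are large deviation results for counts \cite{BT}, including precise ones \cite{GZ}, and a process-level principle for sublinear intensities \cite{Zhu}. These do not give $P_e(T)$, because the log-likelihood ratio is an unbounded nonlinear functional of the whole history.

In this paper we prove three main results for Hawkes classes.
\begin{enumerate}
\item[(i)] For integrable memory we identify the exact error exponent (Theorem \ref{expo}).
\item[(ii)] For memory $O(t^{-p})$ with $p>2$ we find the asymptotics of $P_e(T)$ itself (Theorem \ref{main}). An explicit example shows that this fails at $p=2$.
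\item[(iii)] For $1<p<2$ we show that affinities need not determine $P_e(T)$ even up to powers of $T$ (Theorem \ref{phase}).
\end{enumerate}

The threshold $p=2$ is the one known for one-dimensional Gibbs systems \cite{Ruelle,Dyson}, and several of our tools have relatives there. In place of the renewal equation we exchange pieces of two independent trajectories, a device related to disagreement arguments \cite{vdB}. We pass from a central to a local limit theorem by conditioning, in the spirit of \cite{DT,CCT}. The central limit theorem comes from a version of the quasi-power theorem \cite{Hwang} that needs only real arguments. The phase transition uses the comparison of Ising models with percolation \cite{ACCN} and a hierarchical argument of the type in \cite{Dyson,NS}.

Section \ref{prel} sets out the model. Section \ref{sexp} gives the error exponent. Section \ref{saff} develops asymptotics for the affinities and the log-likelihood ratio, and Section \ref{smain} combines them into the error asymptotics. Section \ref{slong} gives the phase transition and Section \ref{scon} concludes. The proofs are in four appendices.

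\section{\bf Preliminaries}\label{prel}

We describe the processes and then the classification problem. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $T$. We write $f\sim f'$ if $f/f'\to1$, and $f\asymp f'$ if $c\le f/f'\le C$ for large $T$.

\subsection{\bf Hawkes Process Properties}

An event $x$ has a time $t_x$ and a type $a_x\in\{1,\dots,d\}$. A trajectory $\om$ is a finite set of events with distinct times, and $|\om|$ is their number. Class $k$ has measurable intensities $\lambda_k^a(t|\om)$, $a=1,\dots,d$. They depend only on the events before $t$ and are unchanged by a common time shift of $t$ and $\om$. We observe on $[0,T)$ with no events before $0$. The following are assumed throughout.

{\bf A1.} Positivity. $\lambda_k^a\ge\lambda_0>0$.

{\bf A2.} Integrable memory. There is a bounded, non-increasing, integrable $g$ with
\[
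|\lambda_k^a(t|\om\cup\{x\})-\lambda_k^a(t|\om)|\le g(t-t_x),\qquad t>t_x.
\]

{\bf A3.} Stability. There are $\mu<\infty$ and kernels $h_k^{ab}\ge0$ with
\[
\lambda_k^a(t|\om)\le\mu+\sum_{x\in\om,\ t_x<t}h_k^{aa_x}(t-t_x),
\]
and each matrix $[\int_0^\infty h_k^{ab}]$ has spectral radius less than $1$.

The basic example is the subcritical linear Hawkes process
\begin{equation}\label{lin}
\lambda_k^a(t|\om)=\mu_k^a+\sum_{x\in\om,\ t_x<t}h_k^{aa_x}(t-t_x),\qquad \mu_k^a>0,\quad 0\le h_k^{ab}\le g.
\end{equation}
The assumptions also cover nonlinear Hawkes processes, whose intensities are Lipschitz functions of one or more linear filters of the past. The filters may be signed, so inhibition is allowed. A3 is automatic for bounded intensities.

The log-likelihood of a trajectory $\om$ on an interval $I$ is \cite{DV}
\begin{equation}\label{ll}
\ell_k(I;\om)=\sum_{x\in\om}\ln\lambda_k^{a_x}(t_x|\om)-\int_I\sum_a\lambda_k^a(t|\om)\,dt.
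\end{equation}
We omit $I$ when it is clear and put $L_k=e^{\ell_k}$. We write $\int\cdot\,d\om$ for the sum over the number and types of events and the integral over their ordered times, so that $\int L_k\,d\om=1$. The measure $d\om$ factorizes over disjoint intervals and gives mass $1$ to the empty trajectory. For $v\in\mathbb R^M$ we put $\ell_v=\sum_kv_k\ell_k$.

\subsection{\bf Likelihood Classification}

There are $M\ge2$ classes with priors $\pi_k>0$. They are distinct, meaning that any two have different laws on some $[0,T)$. The Bayes rule chooses the largest $\pi_kL_k$ and has error probability
\[
P_e(T)=\int\Big(\sum_k\pi_kL_k-\max_k\pi_kL_k\Big)d\om.
\]
Let $J_{kj}=\int\min\{\pi_kL_k,\pi_jL_j\}d\om$, and define $J_{kjl}$ in the same way with three classes. Sorting the numbers $\pi_kL_k$ shows that
\begin{equation}\label{bonf}
\max_{k<j}J_{kj}\le P_e(T),\qquad 0\le\sum_{k<j}J_{kj}-P_e(T)\le\sum_{k<j<l}J_{kjl}.
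\end{equation}

\section{\bf The Error Exponent: Affinities and Regular Times}\label{sexp}

In the first subsection we introduce the affinities. In the second we find times at which a likelihood nearly factorizes. In the third we obtain the exponent.

\subsection{Affinities}

\begin{definition}
Let $\cS$ be the set of probability vectors in $\mathbb R^M$. For $s\in\cS$, the affinity and the tilted law on $[0,T)$ are
\[
R_T(s)=\int e^{\ell_s}d\om,\qquad Q_T^s(d\om)=\frac{e^{\ell_s}d\om}{R_T(s)}.
\]
If $s_k=\theta$ and $s_j=1-\theta$ we write $R_T(s)=R_{kj}(\theta,T)$.
\end{definition}

The Bhattacharyya affinity of \cite{RS} is $R_{kj}(\frac12,T)$. The empty trajectory and H\"older's inequality give $e^{-d\mu T}\le R_T(s)\le1$.

\begin{lemma}\label{count}
Count Bound. There is $K_0$ such that $Q_T^s(|\om|>K_0T)\le e^{-T}$ for all $s\in\cS$ and $T\ge1$.
\end{lemma}

{\it Proof}. See Appendix A.

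\subsection{Regular Times}

\begin{definition}
A time $u$ is $K$-regular for $\om$ if, for every $t\ge1$, $\om$ has at most $Kt$ events in $[u-t,u+t]$. We write $\cG_b^K$ for the set of trajectories on an interval of length $b$ for which both endpoints are $K$-regular.
\end{definition}

Deleting events preserves regularity. A time within distance $1$ of a $K$-regular time is $2K$-regular. Introduce
\[
G(t)=g(t)+\int_t^\infty g,\qquad W(D,b)=(1+D)G(D)+\int_D^bG,\qquad V(b)=W(0,b).
\]
Since $G$ decreases to $0$, we have $V(b)=o(b)$.

\begin{lemma}\label{reg}
Regular Time Lemma.

(a) The times that are not $K$-regular for $\om$ have Lebesgue measure at most $10|\om|/K$.

(b) Let $u$ be $K$-regular for $\om$. Let $\zeta\subset\om$ consist of events before $u$, at distances between $D$ and $b$ from $u$. Deleting $\zeta$ changes the contribution to (\ref{ll}) of any set of times $\ge u$ by at most
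\[
C_K\sum_{x\in\zeta}G(u-t_x)\le KC_KW(D,b).
\]
\end{lemma}

{\it Proof}. See Appendix A.

In particular we can {\it cut} at a regular time. That is, $\ell_k$ equals the sum of the log-likelihoods of the two pieces, each started with no history, up to $O(V(b))$. Here $b$ is the length of the left piece.

\subsection{The Exponent}

\begin{theorem}\label{expo}
Error Exponent. Under A1--A3 the limit $\gamma(s)=-\lim_{T\to\infty}T^{-1}\ln R_T(s)$ exists for all $s\in\cS$. Its pairwise restrictions $\gamma_{kj}(\theta)$ are positive for $0<\theta<1$, and
\[
\lim_{T\to\infty}-\frac1T\ln P_e(T)=\gamma^*=\min_{k<j}\gamma_{kj}^*,\qquad\gamma_{kj}^*=\sup_{0\le\theta\le1}\gamma_{kj}(\theta).
\]
\end{theorem}

{\it Proof}. See Appendix A.

{\it Remark}. The usual route to such a result needs the Chernoff function $\gamma_{kj}$ to be differentiable at its maximum. Section \ref{slong} shows that this can fail.

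\section{\bf Asymptotic Affinities under Short Memory}\label{saff}

We now find the asymptotics of the affinities, and from them a central and a local limit theorem for the log-likelihood ratio. We need one more assumption.

{\bf A4.} Short memory. A2 holds with $g(t)=C(1+t)^{-p}$ for some $p>2$.

Then $G$ is integrable and $W(D,\infty)\le C(1+D)^{2-p}$. So a cut at a regular time costs $O(1)$.

\subsection{$R_T$ Asymptotics}

\begin{theorem}\label{aff}
Affinity Asymptotics. Assume A1--A4 and let $0<\eta<p-2$. Then $\gamma$ is continuous, and there is a continuous $\alpha>0$ on $\cS$ such that, uniformly in $s$,
\[
R_T(s)=\alpha(s)e^{-\gamma(s)T}\big(1+O(T^{-\eta})\big).
\]
\end{theorem}

{\it Proof}. See Appendix B.

{\it Remark}. This makes the constants computable from finite windows, since
\[
\gamma(s)=\frac1T\ln\frac{R_T(s)}{R_{2T}(s)}+O(T^{-1-\eta}),\qquad\alpha(s)=\frac{R_T(s)^2}{R_{2T}(s)}+O(T^{-\eta}).
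\]

To describe the curvature of $\gamma$ we use the effect of one isolated group of events.

\begin{definition}
The score of a finite trajectory $\zeta$ on $\mathbb R$ is
\[
\Delta_k(\zeta)=\sum_{x\in\zeta}\ln\lambda_k^{a_x}(t_x|\zeta)-\int_{\mathbb R}\sum_a\big[\lambda_k^a(t|\zeta)-\lambda_k^a(t|\emptyset)\big]dt,
\]
and $\Delta_v=\sum_kv_k\Delta_k$. The pair $(k,j)$ is lattice if, for some $c>0$, $\Delta_k(\zeta)-\Delta_j(\zeta)\in c\mathbb Z$ for almost every (a.e.) $\zeta$.
\end{definition}

\begin{lemma}\label{conc}
Strong Concavity. Assume A1--A4.

(a) For $k\ne j$, $\Delta_k-\Delta_j$ is not a.e.\ zero.

(b) Suppose $\sum_kv_k=0$ and $\Delta_v$ is not a.e.\ zero. Then there is $c>0$ such that $\delta\mapsto\gamma(s+\delta v)+c\delta^2$ is concave on $\{\delta:s+\delta v\in\cS\}$, for every $s\in\cS$.
\end{lemma}

{\it Proof}. See Appendix B.

Since $\gamma_{kj}(0)=\gamma_{kj}(1)=0$, it follows that $\gamma_{kj}$ has a unique maximizer $\theta_{kj}\in(0,1)$. We write $s^{kj}$ for the corresponding point of $\cS$ and put $\alpha_{kj}=\alpha(s^{kj})$.

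\subsection{A Real Quasi-Power Theorem}

The quasi-power theorem \cite{Hwang} requires an expansion like that of Theorem \ref{aff} on a complex neighborhood. It turns out that a real interval is enough.

\begin{theorem}\label{qp}
Real Quasi-Power Theorem. Let $X_T$, $T\ge1$, be real random variables. Suppose that for some $\eta,\delta_0>0$ and bounded functions $\psi,\psi_0$,
\[
\ln\E e^{\delta X_T}=T\psi(\delta)+\psi_0(\delta)+O(T^{-\eta})
\]
uniformly for real $|\delta|\le\delta_0$. Then $\psi(\delta)=\psi'(0)\delta+\frac12\sigma^2\delta^2+o(\delta^2)$ for some $0\le\sigma<\infty$, and $(X_T-\psi'(0)T)/\sqrt T$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{theorem}

{\it Proof}. See Appendix B.

By Theorem \ref{aff}, this applies to $\ell_k-\ell_j$ under $Q_T^{s^{kj}}$, with $\psi(\delta)=\gamma_{kj}^*-\gamma_{kj}(\theta_{kj}+\delta)$. Hence
\begin{equation}\label{clt}
\gamma_{kj}(\theta_{kj}+\delta)=\gamma_{kj}^*-\tfrac12\sigma_{kj}^2\delta^2+o(\delta^2),\qquad\frac{\ell_k-\ell_j}{\sqrt T}\Rightarrow\mathcal N(0,\sigma_{kj}^2).
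\end{equation}
Lemma \ref{conc} gives $\sigma_{kj}>0$.

\subsection{Local Asymptotics}

\begin{lemma}\label{llt}
Local Limit Lemma. Assume A1--A4. Let $f$ be positive and continuous with $f(x)=O(e^{-c|x|})$. Under $Q_T^{s^{kj}}$ we have $\E f(\ell_k-\ell_j)\asymp T^{-1/2}$. If $(k,j)$ is not lattice, then
\[
\E f(\ell_k-\ell_j)\sim\frac{\int f(x)dx}{\sigma_{kj}\sqrt{2\pi T}}.
\]
\end{lemma}

{\it Proof}. See Appendix B.

\section{\bf Error Rate Asymptotics for Hawkes Processes}\label{smain}

We can now state the main theorem. We then check its lattice condition for linear classes and work out an example.

\begin{theorem}\label{main}
Error Rate Asymptotics. Under A1--A4,
\[
P_e(T)\asymp T^{-1/2}e^{-\gamma^*T}.
\]
If no pair with $\gamma_{kj}^*=\gamma^*$ is lattice, then
\[
P_e(T)\sim\frac{e^{-\gamma^*T}}{\sqrt{2\pi T}}\sum_{k<j:\ \gamma_{kj}^*=\gamma^*}\frac{\pi_k^{\theta_{kj}}\pi_j^{1-\theta_{kj}}\,\alpha_{kj}}{\theta_{kj}(1-\theta_{kj})\,\sigma_{kj}}.
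\]
\end{theorem}

{\it Proof}. See Appendix C.

\begin{lemma}\label{nonl}
Linear Classes. Two linear classes (\ref{lin}) can be a lattice pair only if $h_k^{ab}/\mu_k^a=h_j^{ab}/\mu_j^a$ a.e.\ for all $a,b$, i.e.\ only if their intensities are proportional type by type.
\end{lemma}

{\it Proof}. See Appendix C.

{\it Remarks}. These results show how much is lost in the bounds of \cite{RS}.

(i) The Bhattacharyya exponent $\gamma_{kj}(\frac12)$ is strictly below $\gamma_{kj}^*$ unless $\theta_{kj}=\frac12$.

(ii) Take two non-lattice classes and let $\mathcal H(T)$ be the conditional Shannon entropy of the label, in bits. Apply Lemma \ref{llt} to the entropy integrand and use $\int e^{-\theta x}\ln(1+e^x)dx=\pi/(\theta\sin\pi\theta)$. This gives $\mathcal H(T)/P_e(T)\to\pi/(\ln2\,\sin\pi\theta_{12})$. So the upper bound $\frac12\mathcal H(T)$ has the right order. By the inverse Fano theorem of \cite{RS}, the Fano lower bound is too small by a factor of order $T$.

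\medskip
{\bf Feedforward Example.} Let type $1$ be Poisson with rate $1$ in both of two classes. Let type $2$ have intensity $c_k(1+\sum h(t-t_x))$, summed over earlier type $1$ events. Here $c_1\ne c_2$ are positive and $h\ge0$ is bounded, non-increasing and integrable. Put
\[
H(t)=\int_0^th,\qquad\kappa(\theta)=\theta c_1+(1-\theta)c_2-c_1^\theta c_2^{1-\theta},\qquad\Lambda_T=T+\sum_{a_x=1}H(T-t_x).
\]
Integrating out type $2$ and then type $1$ gives
\[
R_{12}(\theta,T)=\E e^{-\kappa(\theta)\Lambda_T}=\exp\Big(-\kappa(\theta)T-\int_0^T\big(1-e^{-\kappa(\theta)H(t)}\big)dt\Big).
\]
Let $\theta$ maximize $\kappa(\cdot)$, with maximum $\kappa$. Then $\gamma^*=\kappa+1-e^{-\kappa H(\infty)}$.

Under the tilted law, given the type $1$ events, the type $2$ count $n$ is Poisson with mean $\bar n=c_1^\theta c_2^{1-\theta}\Lambda_T$. Since $\kappa'(\theta)=0$, we have $\ell_1-\ell_2=(n-\bar n)\ln(c_1/c_2)$. Also $\Lambda_T\ge T$, and $\Lambda_T\le CT$ with probability at least $\frac12$. Stirling's formula and (\ref{tilt}) below therefore give $P_e(T)\asymp T^{-1/2}R_{12}(\theta,T)$, that is,
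\[
P_e(T)\asymp T^{-1/2}e^{-\gamma^*T}\exp\int_0^T\big(e^{-\kappa H(t)}-e^{-\kappa H(\infty)}\big)dt.
\]
The last factor is bounded if and only if $\int th(t)dt<\infty$. For $h(t)=(1+t)^{-2}$ it has order $T^{\kappa e^{-\kappa}}$. So Theorem \ref{main} fails at $p=2$, even for linear classes.

\section{\bf A Phase Transition under Long Memory}\label{slong}

In the example above, the best Chernoff bound $\min_\theta R_{12}(\theta,T)$ still gives $P_e(T)$ up to a factor of order $\sqrt T$. Here we show that for $p<2$ even this can fail.

Fix $1<p<2$ and $h(t)=(1+t)^{-p}$. Take four types and two classes. For $a=1,2$ let $X_a(t)=\sum h(t-t_x)$, summed over earlier events of type $a$. With $\beta>0$ put
\begin{equation}\label{ex}
Z=1+\frac{\beta X_1X_2}{1+X_1+X_2},\qquad(\lambda_1^a)_a=(4,1,4Z,Z),\qquad(\lambda_2^a)_a=(1,4,Z,4Z).
\end{equation}
The partial derivatives of $Z$ lie in $[0,\beta]$. So A1--A3 hold, with $g=4\beta h$ and a nilpotent matrix in A3.

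\begin{theorem}\label{phase}
Phase Transition. Let $1<p<2$ and let $\beta$ be sufficiently large. For the classes (\ref{ex}) there is $c>0$ such that, for all large $T$,
\[
P_e(T)\le\exp(-cT^{2-p})\min_{0\le\theta\le1}R_{12}(\theta,T).
\]
Further, $\gamma_{12}(\theta)\le\gamma_{12}(\frac12)-c|\theta-\frac12|$ on $[0,1]$. So $\gamma_{12}$ is not differentiable at its maximum.
\end{theorem}

{\it Proof}. See Appendix D.

{\it Remark}. The tilted law splits into two phases, one rich in type $1$ and one rich in type $2$. In each phase the log-likelihood ratio is of order $T$. The trajectories that dominate the affinity are thus far from the decision boundary.

\section{\bf Conclusion}\label{scon}

We have found the asymptotics of the multi-class Bayes error for Hawkes processes. First, cutting at regular times gave the exponent for integrable memory. Secondly, for $p>2$, exchanging pieces of two trajectories gave the affinity asymptotics. Thirdly, a real quasi-power theorem and a local limit lemma turned these into asymptotics for $P_e(T)$. Finally, two examples showed how the conclusions break down for $p\le2$.

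We have assumed an empty initial history and intensities bounded away from zero. For lattice pairs we obtain the order of the error but not its constant. Our phase transition uses nonlinear classes, and we do not know whether one can occur for linear classes.

\appendix
\section{Proofs for Section \ref{sexp}}

\pf{Lemma \ref{count}}
Fix $k$ and let $A=[\int h_k^{ab}]$. The vector $w^\top=\mathbf 1^\top(I-A)^{-1}$ is positive, and $w^\top A\le\rho w^\top$ for some $0<\rho<1$. Scale $w$ so that $e^{w_a}-1\le w_a/\sqrt\rho$ for all $a$. The likelihood for the intensities $e^{w_a}\lambda_k^a$ is $L_ke^U$, where by A3
\[
U=\sum_xw_{a_x}-\int_0^T\sum_a(e^{w_a}-1)\lambda_k^a\,dt\ge(1-\sqrt\rho)\sum_xw_{a_x}-CT.
\]
Hence $\int L_ke^{\eps|\om|}d\om\le e^{CT}$ for some $\eps>0$ and all $k$. By H\"older's inequality the same holds with $e^{\ell_s}$ in place of $L_k$. Now use Markov's inequality and $R_T(s)\ge e^{-d\mu T}$.\epf

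\pf{Lemma \ref{reg}}
(a) Each irregular time is the center of an interval whose length is less than $2/K$ times the number of events in it. By Vitali's covering lemma, there is a disjoint family of such intervals whose five-fold enlargements cover all irregular times.

(b) Suppose that, for each $t\ge0$, at most $K(t_0+t)$ of the numbers $r_i\ge0$ lie in $[0,t]$. For non-increasing $f\ge0$, integration over level sets gives
\begin{equation}\label{cake}
\sum_if(r_i)\le K\Big(t_0f(0)+\int_0^\infty f\Big).
\end{equation}
Deleting $x$ changes an intensity at time $t$ by at most $g(t-t_x)$, and its logarithm by at most $g(t-t_x)/\lambda_0$. Sum over the events at times $\ge u$, using (\ref{cake}) with $t_0=1$, and integrate over $t\ge u$. The total is at most $(K/\lambda_0+d)G(u-t_x)$. For the second inequality apply (\ref{cake}) to $f(t)=G(\max\{t,D\})1_{t\le b}$.\epf

\pf{Theorem \ref{expo}}

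{\it Step 1: restriction to regular endpoints.} Fix $0<\eps<\frac14$ and $K=40K_0/\eps$. Let $R_b^\circ(s)=\int_{\cG_b^K}e^{\ell_s}d\om$.

Take $b$ large and $\om$ on $[0,b)$ with $|\om|\le K_0b$. By Lemma \ref{reg}(a) there are $K$-regular integers $u\in[0,\eps b]$ and $u'\in[b-\eps b,b]$. Cut at both. The middle piece, viewed as a trajectory on $[0,b)$, lies in $\cG_b^K$. Enlarging its interval from $[u,u')$ to $[0,b)$ lowers its log-likelihood by at most $2d\mu\eps b+O(V(b))$. The two outer pieces integrate to at most $1$. Summing over $u,u'$ and using Lemma \ref{count},
\[
\tfrac12R_b(s)\le b^2e^{2d\mu\eps b+O(V(b))}R_b^\circ(s).
\]
So for all large $b$ and all $s$,
\begin{equation}\label{restr}
\ln R_b(s)-3d\mu\eps b\le\ln R_b^\circ(s)\le\ln R_b(s).
\end{equation}

{\it Step 2: the limits.} Let $n=\lfloor T/b\rfloor$. Concatenate $\om_1,\dots,\om_n\in\cG_b^K$ and leave the rest of $[0,T)$ empty. Every junction is $4K$-regular. Cutting off the blocks one at a time from the left gives
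\begin{equation}\label{concat}
\Big|\ell_k(\om)-\sum_i\ell_k(\om_i)\Big|\le nO(V(b))+d\mu b.
\end{equation}
With (\ref{restr}) this gives $\liminf_TT^{-1}\ln R_T(s)\ge b^{-1}\ln R_b(s)-4d\mu\eps$ for all large $b$. So $\gamma(s)$ exists. It is concave by H\"older's inequality.

Fix $k\ne j$. Let $\theta\in[0,1]$ minimize $r(\theta)=\int_{\cG_b^K}L_k^\theta L_j^{1-\theta}d\om$. As in Chernoff's theorem,
\[
\int_{(\cG_b^K)^n}\min\Big\{\prod_iL_k(\om_i),\prod_iL_j(\om_i)\Big\}=r(\theta)^n\,\E\min\{e^{(1-\theta)S_n},e^{-\theta S_n}\},
\]
where $S_n$ is a sum of bounded iid variables with mean $r'(\theta)/r(\theta)$. This mean is $0$ if $0<\theta<1$, is $\ge0$ if $\theta=0$, and is $\le0$ if $\theta=1$. In each case the expectation is $e^{o(n)}$ by the law of large numbers. Put $f_b(\theta)=b^{-1}\ln R_{kj}(\theta,b)$. By (\ref{restr}) and (\ref{concat}), for all large $b$,
\[
\liminf_TT^{-1}\ln J_{kj}\ge\min f_b-4d\mu\eps.
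\]
The $f_b$ are convex and non-positive, so they converge uniformly on compact subsets of $(0,1)$. If $\theta_b$ minimizes $f_b$ and $0<\delta<1$, then $f_b((1-\delta)\theta_b+\delta/2)\le(1-\delta)\min f_b$. Hence $\liminf_b\min f_b\ge-\gamma_{kj}^*$. Also $J_{kj}\le R_{kj}(\theta,T)$ for every $\theta$. So $T^{-1}\ln J_{kj}\to-\gamma_{kj}^*$, and (\ref{bonf}) gives the exponent of $P_e(T)$.

{\it Step 3: positivity.} Choose $r\ge1$ with $R_{kj}(\frac12,r)<1$. Now let $K=20K_0$ and $b=D+r$, with $D$ to be chosen. Call $u$ calm if, for all $t>0$, there are at most $K(b+t)$ events in $[u-t,u)$.

Condition on a past for which $u$ is calm. Under either class, $[u,u+D)$ is empty with probability at least some $q(D)>0$. If it is empty, (\ref{cake}) shows that the past changes the intensities on $[u+D,u+b)$ by at most $K(bg(D)+\int_D^\infty g)$. This tends to $0$ as $D\to\infty$, since $g$ is monotone and integrable. By Scheff\'e's lemma, the conditional laws on $[u+D,u+b)$ then converge in total variation, uniformly in the past, to the laws with no history. Fix $D$ so that their Bhattacharyya affinity is at most $1-c'$, with $c'>0$. One minus an affinity is half the integral of the squared difference of the root densities. So the conditional affinity on the whole block $[u,u+b)$ is at most $1-q(D)c'$.

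Split $[0,T)$ into blocks of length $b$ and a remainder, and let $\rho_i\le1$ be their conditional affinities given the past. Then $\sqrt{L_kL_j}/\prod_i\rho_i$ integrates to $1$. A block that contains a $K$-regular time starts at a calm time. If $|\om|\le K_0T$, there are at least $T/(2b)-1$ such blocks by Lemma \ref{reg}(a). Thus
\[
\tfrac12R_{kj}(\tfrac12,T)\le\int_{|\om|\le K_0T}\sqrt{L_kL_j}\,d\om\le(1-q(D)c')^{T/(2b)-1}.
\]
So $\gamma_{kj}(\frac12)>0$. Being concave and non-negative, $\gamma_{kj}$ is positive on $(0,1)$.\epf

\section{Proofs for Section \ref{saff}}

\subsection{Affinity Asymptotics}

\pf{Theorem \ref{aff}}
We omit $s$; all bounds are uniform in it. We first show that
\begin{equation}\label{mid}
R_{T_1}R_{T_2}=R_{(T_1+T_2)/2}^2\,\big(1+O(T^{-\eta})\big),\qquad T_1,T_2\in[T,4T].
\end{equation}
Consider triples $(\om,\om',\chi)$ with $\chi=\pm1$, where $\om,\om'$ are trajectories on
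\[
[-\tfrac{T_1}2,\tfrac{T_1}2),\ [-\tfrac{T_2}2,\tfrac{T_2}2)\ \text{ if }\chi=1,\qquad[-\tfrac{T_1}2,\tfrac{T_2}2),\ [-\tfrac{T_2}2,\tfrac{T_1}2)\ \text{ if }\chi=-1.
\]
Give them the law with density proportional to $w=e^{\ell_s(\om)+\ell_s(\om')}$. The two values of $\chi$ have total weights $R_{T_1}R_{T_2}$ and $R_{(T_1+T_2)/2}^2$. So (\ref{mid}) says that $\E\chi=O(T^{-\eta})$.

For $|u|<T/2$, the {\it swap} at $u$ exchanges the parts of $\om$ and $\om'$ at times $\ge u$, together with their right endpoints, and changes the sign of $\chi$. Swaps are commuting involutions. They preserve the reference measure and the superposition $\om\cup\om'$.

By Lemma \ref{count}, the swap invariant event $|\om\cup\om'|\le8K_0T$ fails with probability at most $2e^{-T}$. We work on this event, with $T$ large and $K=640K_0$. By Lemma \ref{reg}(a), at least $T/2$ integers in $(-T/2,T/2)$ are $K$-regular for the superposition. Let $m=\lceil C_1\ln T\rceil$ and $D=T/(8m)$. Among those integers select $u_1<\dots<u_m$, at least $D$ apart, greedily from the left. The selection depends only on the superposition. So for each $z\in\{0,1\}^m$, swapping at the $u_i$ with $z_i=1$ still preserves the reference measure. Let $w(z)$ be the resulting weight.

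The $u_i$ divide each trajectory into $m+1$ segments, and $z_i$ decides which segment follows which at $u_i$. Consider the contribution to $\ln w(z)$ of the two segments that start at $u_i$, and apply Lemma \ref{reg}(b). Deleting all events before $u_{i-1}$ changes it by $O(D^{2-p})$ and leaves a function of $z_i$ alone. (For $i=1$ no deletion is needed.) Deleting all events before $u_i$ changes it by $O(1)$ and leaves a quantity free of $z$. Hence
\[
\ln w(z)=\text{const}+\sum_if_i(z_i)+O(mD^{2-p}),\qquad|f_i|\le C_2,
\]
where $C_2$ does not depend on $C_1$. Therefore
\[
\frac{\big|\sum_z(-1)^{z_1+\dots+z_m}w(z)\big|}{\sum_zw(z)}\le(\tanh C_2)^m+O(mD^{2-p}).
\]
For $C_1$ large this is $O(T^{-\eta})$. Integrating proves (\ref{mid}).

Let $e(t)$ be the difference between $\ln R_t$ and its chord over $[T,4T]$. It is bounded and vanishes at both ends. Each $t\in[T,4T]$ is the midpoint of the nearer end and some $t'\in[T,4T]$. So (\ref{mid}) gives $2|e(t)|\le|e(t')|+CT^{-\eta}$, whence $\sup|e|\le CT^{-\eta}$.

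Thus the chords for $T=2^n$ and $T=2^{n+1}$ differ by $O(2^{-n\eta})$ on $[2^{n+1},2^{n+2}]$. Their slopes differ by $O(2^{-n(1+\eta)})$ and their intercepts by $O(2^{-n\eta})$. Summing over $n$ gives the expansion, with $-\gamma$ the limiting slope and $\ln\alpha$ the limiting intercept. Both are uniform limits of continuous functions of $s$.\epf

\subsection{Strong Concavity}

We need the effect of inserting a few events.

\begin{lemma}\label{ins}
Insertion Lemma. Assume A1--A4. Let $B\subset I$ be intervals, and let $\xi$ be a trajectory on $I\setminus B$ for which both ends of $B$ are $K$-regular. Let $\zeta$ be a trajectory on $B$ with $|\zeta|\le n$, and put $\partial\ell_k=\ell_k(I;\xi\cup\zeta)-\ell_k(I;\xi)$. If all events of $\zeta$ are at distance at least $D\ge0$ from the ends of $B$, then
\[
|\partial\ell_k-\Delta_k(\zeta)|\le C_{K,n}(1+D)^{2-p}.
\]
In particular $|\partial\ell_k|$ is bounded by a constant depending only on $K$ and $n$.
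\end{lemma}

{\it Proof}. Times before the first event of $\zeta$ contribute to neither quantity. Times after $B$ contribute $O(G(D))$ to each, by Lemma \ref{reg}(b) and A2. Let $u$ be the left end of $B$. At a time $t\in B$, the events of $\xi$ change the intensities by at most $KG(t-u)$. So the remaining contributions differ by $O(G(D)+\int_D^\infty G)$. Finally $|\Delta_k(\zeta)|\le C_n$ by A1 and A2.\epf

\pf{Lemma \ref{conc}}
(a) For $\om\in\cG_b^K$, A2 and (\ref{cake}) give $\ell_k(\om)=\Delta_k(\om)-b\sum_a\lambda_k^a(0|\emptyset)+O(V(b))$. If $\Delta_k=\Delta_j$ a.e., then $\ell_k-\ell_j=\nu b+o(b)$ a.e.\ on $\cG_b^K$, uniformly, for a constant $\nu$. Letting $b\to\infty$ and then $\eps\to0$ in (\ref{restr}) shows that $\gamma_{kj}$ is affine. It vanishes at $0$ and $1$, so this contradicts Theorem \ref{expo}.

(b) The second derivative of $\ln R_T(s+\delta v)$ is the variance of $\ell_v$ under the tilted law. So it suffices to show that $\var\ell_v\ge cT$ under $Q_T^s$, for large $T$ and all $s$.

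{\it Windows.} Changing the sign of $v$ if necessary, choose $n,r\ge1$ and a set $\mathcal Z$ of $n$-event trajectories on $[0,r)$, of measure $|\mathcal Z|>0$, on which $\Delta_v\ge2c_0>0$. Let $K=80K_0$ and $b=r+2D$. Regard $\mathcal Z$ as placed in the middle of a window of length $b$. Fix $D$ so large that Lemma \ref{ins}, with regularity constant $K+4n$, gives $\partial\ell_v\ge c_0$ on $\mathcal Z$.

Consider the windows $B_i=[\tau+ib,\tau+(i+1)b)$ inside $[0,T)$, with contents $\om_i$. Average over $\tau\in[0,b)$ and use Lemmas \ref{count} and \ref{reg}(a). For some $\tau$, the expected number of windows with both ends $K$-regular is at least $cT$. Such a window has at most $Kb$ events. Emptying it changes $\ell_s$ by $O(1)$, by Lemma \ref{ins}, and its possible contents have measure at most $e^{db}$. So the expected number of empty windows with both ends $K$-regular is also at least $cT$.

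{\it Conditioning.} Reveal which windows have content in $\{\emptyset\}\cup\mathcal Z$, and reveal the set $\xi$ of all events outside those windows. Call such a window free if both its ends are $K$-regular for $\xi$. Reveal the contents of the windows that are not free. The number $m$ of free windows has $\E m\ge cT$. Conditionally, their contents range over $(\{\emptyset\}\cup\mathcal Z)^m$ with density proportional to $e^{\ell_s}$. Whatever these contents are, the ends of the free windows are $(K+4n)$-regular. Write $\E'$ for the conditional expectation.

{\it Variance bound.} For a free window put
\[
\partial_i\ell_s=\ell_s(\om)-\ell_s(\om\setminus\om_i),\qquad U_i=|\mathcal Z|^{-1}e^{-\partial_i\ell_s}1_{\om_i\in\mathcal Z}-1_{\om_i=\emptyset}.
\]
For any bounded $F$, with $\zeta$ placed in $B_i$,
\[
\E'[U_iF]=\E'\Big[1_{\om_i=\emptyset}\,|\mathcal Z|^{-1}\int_{\mathcal Z}\big(F(\om\cup\zeta)-F(\om)\big)d\zeta\Big].
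\]
By Lemma \ref{ins}, $\partial_i\ell_s$ is bounded. So $|U_i|\le C$, and $\om_i=\emptyset$ has conditional probability at least $c$. Taking $F=1$ and $F=\ell_v$ gives $\E'U_i=0$ and $\E'[U_i\ell_v]\ge c$.

Next take $F=U_{i'}$ with $i'>i$. The quantity $\partial_{i'}\ell_s$ involves only times from the start of $B_{i'}$ onward. So Lemma \ref{reg}(b) gives $|\E'[U_iU_{i'}]|\le CG((i'-i-1)b)$, which is summable in $i'-i$. Hence $\E'(\sum_iU_i)^2\le Cm$. By the Cauchy-Schwarz inequality the conditional variance of $\ell_v$ is at least $cm$. Taking expectations gives $\var\ell_v\ge cT$.\epf

\subsection{The Real Quasi-Power Theorem}

\pf{Theorem \ref{qp}}
We may assume $\eta\le1$. The function $\ln\E e^{\delta X_T}$ is convex, vanishes at $0$ and is $O(T)$ on $[-\delta_0,\delta_0]$. So it is $O(T|\delta|)$. Hence $\psi$ is convex, $\psi(\delta)=O(|\delta|)$, and $|\psi_0(\delta)|\le CT|\delta|+CT^{-\eta}$. Taking $T=|\delta|^{-1/2}$ gives $\psi_0(\delta)=O(|\delta|^{\eta/2})$.

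Let $q(\delta)=\psi(\delta)+\psi(-\delta)$. Then $q$ is non-decreasing for $\delta\ge0$, with $0\le q(\delta)\le C\delta$. Let $Y_T$ be the difference of two independent copies of $X_T$. For small $\delta>0$ put $\eps=\delta^{\eta/4}$. Then
\begin{equation}\label{cosh}
\ln\E\cosh(\delta'Y_T)=Tq(\delta')+O(\eps^2),\qquad0<\delta'\le\delta,\quad T\ge\delta^{-1/2}.
\end{equation}
We claim that for $\delta/2\le\delta'\le\delta$,
\begin{equation}\label{mono}
q(\delta')/\delta'^2\le(1+C\delta^{\eta/4})\,q(\delta)/\delta^2.
\end{equation}
This is clear if $q(\delta)=0$. Otherwise take $T=\eps/q(\delta)$, which exceeds $\delta^{-1/2}$ for small $\delta$. Since $(\cosh x-1)/x^2$ increases with $|x|$, two uses of (\ref{cosh}) give
\begin{align*}
Tq(\delta')&\le\E\cosh(\delta'Y_T)-1+O(\eps^2)\\
&\le(\delta'/\delta)^2\big(\E\cosh(\delta Y_T)-1\big)+O(\eps^2)=(\delta'/\delta)^2\eps+O(\eps^2).
\end{align*}
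Dividing by $T\delta'^2$ proves the claim.

By iteration, (\ref{mono}) holds for all $0<\delta'\le\delta$ with a larger $C$. So $q(\delta)/\delta^2$ has a finite limit $\sigma^2$ as $\delta\to0$. In particular the convex function $\psi$ is differentiable at $0$, and $0\le\psi(\delta)-\psi'(0)\delta\le q(\delta)$.

Put $\tilde X_T=(X_T-\psi'(0)T)/\sqrt T$. For each real $x$,
\begin{equation}\label{mgf}
\ln\E e^{x\tilde X_T}=T\big[\psi(x/\sqrt T)-\psi'(0)x/\sqrt T\big]+o(1),
\end{equation}
which lies between $o(1)$ and $\sigma^2x^2+o(1)$. So $\tilde X_T$ is tight as $T\to\infty$, and moment generating functions converge along weakly convergent subsequences. Any limit $X$ has $\E e^{xX}\ge1$ and $\E e^{xX}\E e^{-xX}=e^{\sigma^2x^2}$. The first relation gives $\E X=0$. The second says that the difference of two independent copies of $X$ is normal. By Cram\'er's theorem \cite[XV.8]{Feller}, independent variables with a normal sum are normal. So $X$ is $\mathcal N(0,\sigma^2)$. Taking $x=\pm1$ in (\ref{mgf}) now gives the expansion of $\psi$.\epf

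\subsection{The Local Limit Lemma}

Put $s=s^{kj}$, $\ell=\ell_k-\ell_j$ and $K=80K_0$. Let $\phi_T(y)=\E e^{iy\ell}$ under $Q_T^s$.

Take a window of length $b\ge1$ inside any interval. Freeze the trajectory outside the window so that both ends of the window are $3K$-regular for it. Draw the content from $\cG_b^K$ with density proportional to $e^{\ell_s}$. Let $\rho(b,y)$ be the supremum of $|\E e^{iy\ell}|$ over all such arrangements.

\begin{lemma}\label{dec}
Decoupling Lemma. Under A1--A4, for integers $1\le m\le T/(4b)$,
\[
|\phi_T(y)|\le\rho(b,y)^{m/4}+e^{-m/8}+e^{-T}+C(1+|y|)m^2b/T,
\]
where $C$ does not depend on $b,m,y$.
\end{lemma}

{\it Proof}. Split $[0,T)$ into $m$ cells of length $4D$, so that $D\ge b$. In cell $i$ place a window $B_i$ of length $b$ whose left end is uniform on the first half of the cell. These choices are independent of each other and of $\om$. Windows $i<i'$ are at least $(i'-i)D$ apart.

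Given $\om$ with $|\om|\le K_0T$, the left ends for which some end of the window is not $K$-regular have measure at most $T/4$. So on average at least $m/2$ windows have both ends $K$-regular. By Hoeffding's inequality at least $m/4$ do, except with probability $e^{-m/8}$.

Reveal the positions of the windows, which of them have content in $\cG_b^K$, and the set $\xi$ of events outside the latter windows. Call such a window free if both its ends are $K$-regular for $\xi$. Every window counted above is free. Reveal the contents of the other windows, and let $\xi'$ be the set of all revealed events. The free contents $\om_i$ range over a product of copies of $\cG_b^K$, with density proportional to $e^{\ell_s}$. Members of $\cG_b^K$ have at most $Kb\le KD$ events. So the ends of a free window are always $3K$-regular for the trajectory outside it.

Insert the $\om_i$ into $\xi'$ from left to right. Inserting $\om_{i'}$ affects only times from the start of $B_{i'}$ onward. So by Lemma \ref{reg}(b), for each class $l$,
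\[
\Big|\ell_l(\om)-\ell_l(\xi')-\sum_i\big[\ell_l(\xi'\cup\om_i)-\ell_l(\xi')\big]\Big|\le Cb\sum_{i<i'}G((i'-i)D)\le\frac{Cbm}D=\frac{4Cm^2b}T.
\]
Drop this remainder from both the density and the phase, at a cost $O((1+|y|)m^2b/T)$. The conditional characteristic function then factorizes, and each free window gives a factor of modulus at most $\rho(b,y)$.\epf

\pf{Lemma \ref{llt}}

{\it Step 1: small frequencies.} We first show that $Q_b^s(\cG_b^K)\ge c$ for $b\ge1$. Use the placement above with $T=4b$ and $m=1$. For some $u\le2b$, both $u$ and $u+b$ are $K$-regular with $Q_{4b}^s$-probability at least $\frac14$. Cutting at these times gives
\[
\tfrac14\le C\,\frac{R_uR_bR_{3b-u}}{R_{4b}}\,Q_b^s(\cG_b^K),
\]
and the ratio is bounded by Theorem \ref{aff}.

In the definition of $\rho(b,y)$, cut at both ends of the window. This shows that its content $\zeta$ has density at most $C$ with respect to $Q_b^s$. It also shows that $\ell$ equals a constant, plus the log-likelihood ratio $\ell(\zeta)$ of the window alone, plus $O(1)$.

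Take $b=y^{-2}$. By (\ref{clt}), $y\ell(\zeta)$ converges under $Q_b^s$ to a non-degenerate normal law as $y\to0$. So there are $\eps,y_0\in(0,1)$ such that, for $0<|y|\le y_0$ and every arrangement, $e^{iy\ell}$ lies in any given arc of length $\eps$ with probability at most $\frac12$. Hence $\rho(y^{-2},y)\le1-c$. Lemma \ref{dec} with $m=\lfloor(y^2T)^{1/8}\rfloor$ gives
\begin{equation}\label{small}
|\phi_T(y)|\le C\min\{1,(y^2T)^{-3/4}\},\qquad|y|\le y_0.
\end{equation}

{\it Step 2: other frequencies.} Suppose $(k,j)$ is not lattice and fix $y_1\ne0$. There is a set $\mathcal Z$ of $n$-event trajectories on some $[0,r)$, of positive measure, on which $|e^{iy(\Delta_k-\Delta_j)}-1|\ge2\eps$ for some $\eps>0$ and all $y$ near $y_1$. Place it in the middle of a window of large fixed length $b$. Then $\mathcal Z\subset\cG_b^K$. By Lemma \ref{ins}, the empty content and the set $\mathcal Z$ each have probability at least $c$, and their values of $e^{iy\ell}$ are at least $\eps$ apart. So $\rho(b,y)\le1-c$ near $y_1$. Lemma \ref{dec} with $m=\lfloor T^{1/8}\rfloor$ gives
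\begin{equation}\label{large}
\phi_T(y)=O(T^{-3/4})\quad\text{uniformly on compact subsets of }\mathbb R\setminus\{0\}.
\end{equation}

{\it Step 3: inversion.} Let $F$ be continuous and integrable, with Fourier transform supported in $[-y_0,y_0]$. Fourier inversion, (\ref{clt}), (\ref{small}) and dominated convergence give
\begin{equation}\label{band}
\sqrt T\,\E F(\ell)\to\frac{\int F}{\sigma_{kj}\sqrt{2\pi}}.
\end{equation}
Take $F(x)=(1-\cos y_0x)/x^2$. Inversion for its translates, with (\ref{small}), gives
\begin{equation}\label{unit}
\sup_xQ_T^s(x\le\ell\le x+1)\le C/\sqrt T.
\end{equation}
So the event $|\ell|>A$ contributes at most $C/A$ to the left side of (\ref{band}). For a large fixed $A$ we get $Q_T^s(|\ell|\le A)\ge c/\sqrt T$. With (\ref{unit}) this proves $\E f(\ell)\asymp T^{-1/2}$.

In the non-lattice case, (\ref{large}) extends (\ref{band}) to any compact Fourier support. We finish in the standard way \cite[Ch.~10]{Breiman}. Fix a strictly positive such function $F_0$ and apply (\ref{band}) to $F_0(x)e^{iux}$ for each $u$. By L\'evy's continuity theorem, (\ref{band}) then holds for every continuous $F$ with compact support. By (\ref{unit}) it holds for $f$.\epf

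\section{Proofs for Section \ref{smain}}

\pf{Theorem \ref{main}}
For any $\theta$, with expectation under the corresponding tilted law,
\begin{equation}\label{tilt}
J_{kj}=R_{kj}(\theta,T)\,\E f(\ell_k-\ell_j),\qquad f(x)=\min\{\pi_ke^{(1-\theta)x},\pi_je^{-\theta x}\}.
\end{equation}
Here $\int f=\pi_k^\theta\pi_j^{1-\theta}/(\theta(1-\theta))$. Take $\theta=\theta_{kj}$ and apply Theorem \ref{aff} and Lemma \ref{llt}. This gives both assertions for $\sum_{k<j}J_{kj}$ in place of $P_e(T)$.

By (\ref{bonf}) it remains to show that each $J_{kjl}$ has exponent larger than $\gamma^*$. The points $s^{kj},s^{kl},s^{jl}$ are interior to three different sides of a triangle, so they are not collinear. Their differences therefore span the vectors $v$ that are supported on $\{k,j,l\}$ and have sum zero. By Lemma \ref{conc}(a) and linearity, one of these differences has $\Delta_v$ not a.e.\ zero. At both ends of that segment $\gamma\ge\gamma^*$. So by Lemma \ref{conc}(b) its midpoint $s$ has $\gamma(s)>\gamma^*$. Finally $J_{kjl}\le R_T(s)$.\epf

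\pf{Lemma \ref{nonl}}
Appending a last event of type $a$ at time $t$ to $\zeta$ increases $\Delta_k$ by $\ln\lambda_k^a(t|\zeta)-\sum_b\int h_k^{ba}$. Subtract the same increment for $\zeta=\emptyset$, and let $\zeta$ consist of $n$ events of type $b$ at lags $r_1,\dots,r_n$. For a lattice pair we obtain
\[
\ln\frac{1+\sum_ih_k^{ab}(r_i)/\mu_k^a}{1+\sum_ih_j^{ab}(r_i)/\mu_j^a}\in c\mathbb Z\quad\text{for a.e. }(r_1,\dots,r_n).
\]
Let $(w,w')$ be in the essential range of $(h_k^{ab}/\mu_k^a,\,h_j^{ab}/\mu_j^a)$. Since $c\mathbb Z$ is closed, $\ln\frac{1+nw}{1+nw'}\in c\mathbb Z$ for all $n$. If $w\ne w'$, this sequence is strictly monotone and its increments tend to $0$, which is impossible. So $w=w'$.\epf

\section{Proof for Section \ref{slong}}

We use two standard facts \cite{ACCN}, \cite[Chs.~1, 3]{Grimmett}. Let finitely many two-valued spins $a_x$ have law proportional to $\exp(-\sum_{\{x,x'\}}w_{xx'}1_{a_x\ne a_{x'}})$, with $w_{xx'}\ge0$. First, they can be coupled with a random graph, the random-cluster model, so that connected vertices have equal spins. Secondly, that graph stochastically dominates the graph whose edges are present independently with probabilities $\tanh(w_{xx'}/2)\ge1-e^{-w_{xx'}/2}$.

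\pf{Theorem \ref{phase}}
Exchanging types $1\leftrightarrow2$ and $3\leftrightarrow4$ exchanges the classes. So the convex function $R_{12}(\cdot,T)$ is symmetric and is minimized at $\frac12$. Let $Q$ be the tilted law at $\frac12$ and let $n_a$ be the number of type $a$ events. The total intensities of the two classes agree, so
\[
\ell=\ell_1-\ell_2=(n_1-n_2+n_3-n_4)\ln4.
\]
We shall show that for large $T$,
\begin{equation}\label{gap}
Q(|\ell|\le cT)\le\exp(-cT^{2-p}).
\end{equation}
Both assertions follow from this. Indeed (\ref{tilt}) gives $P_e(T)\le R_{12}(\frac12,T)\E e^{-|\ell|/2}$. And by symmetry, for large $T$,
\[
R_{12}(\tfrac12+\delta,T)=R_{12}(\tfrac12,T)\E\cosh(\delta\ell)\ge\tfrac14R_{12}(\tfrac12,T)e^{c|\delta|T}.
\]

{\it Step 1: the tilted law.} Call events of types $1$ and $2$ inputs, and put $n=n_1+n_2$. Under $Q$, given the inputs, $n_3$ and $n_4$ are independent Poisson variables with mean $2\int_0^TZ$. Let $P$ be the law of two independent Poisson processes with rate $2$. Integrating out types $3$ and $4$, the inputs have density proportional to $\exp(-\int_0^T(Z-1))$ with respect to $P$. This weight is at most $1$, and equals $1$ if $n_2=0$. So for every $\beta$ and every event $A$ determined by the inputs,
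\begin{equation}\label{dom}
Q(A)\le e^{2T}P(A).
\end{equation}
Poisson tail bounds then give $T/4\le n\le12T$, except with $Q$-probability $2e^{-T}$.

{\it Step 2: crowded cells.} Put $X=X_1+X_2$, which depends only on the input times. Call a unit cell $[i,i+1)$, $0\le i<T$, crowded if $\int_i^{i+2}X>K$ or $i+2>T$. If $n\le12T$, there are at most $24T/((p-1)K)+2$ crowded cells.

By (\ref{dom}), the $Q$-probability that some set of at most $\eps T$ cells holds more than $T/100$ inputs is at most $e^{2T}2^{T+1}(400e\eps)^{T/100}$. Fix $\eps$ so small that this is below $e^{-T}$, and then fix $K=48/((p-1)\eps)$. Neither depends on $\beta$. Call an input good if its cell is not crowded. Except with probability $3e^{-T}$, we have $T/4\le n\le12T$ and all but $T/100$ inputs are good. Condition on input times with these properties.

{\it Step 3: an Ising model.} Expanding $X_1X_2$ shows that the input types have the spin law above, with
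\[
w_{xx'}=\beta\int_{t_{x'}}^T\frac{h(t-t_x)h(t-t_{x'})}{1+X(t)}dt,\qquad t_x<t_{x'}.
\]
If $x'$ is good, restrict the integral to $[t_{x'},t_{x'}+1]$ and use Jensen's inequality. This gives $w_{xx'}\ge\beta h(t_{x'}-t_x)/(16(1+K))$. So in the independent graph, two good inputs within distance $b\ge1$ fail to be adjacent with probability at most
\[
\exp(-\beta'b^{-p}),\qquad\beta'=\frac\beta{128(1+K)}.
\]

{\it Step 4: a large component.} Halve $[0,T)$ repeatedly until the blocks have length in $[1,2)$. We build one connected set of good inputs in each block of the independent graph, starting from the smallest blocks.

In a smallest block, keep the first good input, if any, and the good inputs of the block adjacent to it. Each of the others is lost independently with probability at most $e^{-\beta'/4}$. So more than $T/100$ are lost in total with probability at most $2^{12T}e^{-\beta'T/400}$. This is below $e^{-T}$ for large $\beta$.

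In a larger block, of length $b$, keep the union of the sets of its two halves if an edge joins them. Otherwise discard the smaller set. The edges between the halves have not been examined before. So given all earlier steps, the number $Y$ of inputs discarded here satisfies $\Pr(Y\ge x)\le e^{-x^2/\tau^2}$, where $\tau^2=b^p/\beta'$. Hence, conditionally, for $u>0$,
\[
\E e^{uY}\le1+\sqrt\pi\,u\tau\,e^{u^2\tau^2/4}\le\exp\big(\sqrt\pi\,u\tau+u^2\tau^2/4\big).
\]
There are $T/b$ blocks of each length $b$, and the lengths form a geometric sequence. Since $1<p<2$, summing over all blocks gives
\[
\sum\tau\le C_pT/\sqrt{\beta'},\qquad\sum\tau^2\le C_pT^p/\beta'.
\]
Take $\beta$ so large that $\sqrt\pi\sum\tau\le T/200$. Markov's inequality, with $u$ a small multiple of $T^{1-p}$, gives $\Pr(\sum Y>T/100)\le\exp(-cT^{2-p})$.

{\it Step 5: conclusion.} The existence of a component with at least $n-3T/100$ inputs is an increasing event. So the random-cluster graph has one, except with probability $e^{-T}+\exp(-cT^{2-p})$. All its inputs have the same type, so $|n_1-n_2|\ge n-6T/100\ge0.19\,T$. Also $\int_0^TZ\le CT$ when $n\le12T$. So $|n_3-n_4|\le T/10$ except with probability $2e^{-cT}$. This proves (\ref{gap}).\epf

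\end{document}
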